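\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}

\title[Hiding games with a small detection radius]{A Short Proof of the Asymptotic Formula for the Value of Hiding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a hiding game, a searcher and a hider each pick a point of a compact set $Q\subset\R^n$, and the searcher wins when the two points are within distance $r$ for a given norm. A theorem of Garrec states that if $Q$ has positive Lebesgue measure, then as $r$ goes to $0$ the value is equivalent to the volume of a ball of radius $r$ divided by the volume of $Q$. We prove this theorem in a few lines, for every norm and every such $Q$, using Fubini's theorem and a covering of a ball by balls of half its radius. The proof gives bounds for every $r>0$, and it avoids a monotonicity step of the original argument which fails in general. We also give a self-contained proof of the companion formula for patrolling a simple search space in the Euclidean plane, when the attack duration is positive.
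\end{abstract}

\maketitle

\section{Introduction}

Consider a sensor of short range which has to be installed inside a site, against an intruder who may appear anywhere in that site. One expects the best detection probability to be close to the fraction of the site that the sensor can watch. The intruder enforces this bound by choosing his position uniformly. The defender has a harder task. If she too plays uniformly, then points near the boundary are poorly protected, and isolated points are not protected at all. She could remedy this by sometimes placing the sensor just outside the site, but the rules forbid it.

\citet{Gar19} studies this situation as a \emph{hiding game}, together with its version with a moving sensor, a \emph{patrolling game}. His main theorem on hiding games says that the expected answer is asymptotically correct on every compact set of positive measure, however irregular. Our purpose is to give a simpler proof of that theorem.

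\subsection{Contribution}

The proof rests on one observation. Against a fixed strategy of the hider, a forbidden position would pay the searcher at most $N$ times what she can obtain from the allowed ones, where $N$ depends only on the normed space. Moreover, the forbidden positions which pay anything fill a set whose volume vanishes with the detection radius. Integrating the payoff over all positions then gives the result (Theorem~\ref{thm_hiding}), with bounds valid for every positive radius.

Three complements follow, none of which is needed for that proof. We show by an example that one step of the original argument is not valid as stated. We describe an explicit, asymptotically optimal strategy of the searcher. Lastly, we prove from first principles the other asymptotic theorem of \citet{Gar19}, on patrolling a simple search space in the Euclidean plane with a positive attack duration.

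\subsection{Related literature}

General references on search games are the books of \citet{Gal80} and \citet{AG03}. Our references to \citet{Gar19} are to the arXiv version.

\subsubsection{Hiding games}

Particular search spaces were studied by \citet{Ruc83} and \citet{Dan90}. The general asymptotic formula is Theorem~4.4 of \citet{Gar19}, whose proof is the only earlier one we know of. It replaces $Q$ by its Euclidean $\varepsilon$-neighborhood and gives the searcher a density which is increased near the boundary. It then estimates the volume of the intersection of two balls by incomplete Beta functions, compares the given norm with the Euclidean one, and takes successive limits in $r$ and $\varepsilon$. We use none of these steps.

The reciprocal of the value is a fractional covering number with centers restricted to $Q$, of the kind introduced by \citet{AR11}. The closest antecedent of our proof is in \citet[Theorem~1.7, Propositions~2.9 and~2.10]{AS15}, where volume bounds for \emph{unrestricted} centers are derived from the same Fubini identity. Their bounds settle the variant in which the searcher may leave $Q$, but the resulting lower bound is false for the hiding game itself (Example~\ref{ex_monotone}). That a ball can be recentered in $Q$ at the cost of doubling its radius is also standard, see \citep[Section~1.2]{AS15}. Our addition is to use this device only for the centers outside $Q$, so that its cost falls on the error term alone. For ordinary coverings of compact sets of positive measure, \citet[Theorem~4]{ARVW22} show by other means that restricting the centers does not change the asymptotics.

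\subsubsection{Patrolling games}

These games originate with \citet{AMP11}, on graphs. The planar asymptotic formula is Theorem~3.13 of \citet{Gar19}, who deduces it from the existence of short tours passing near every point \citep[Lemma~3.39]{AG03}. We construct such tours directly. We claim no new idea in this part: sweeping along parallel lines is classical \citep{Gal80}, so is the bound on the area of a tube, which goes back to \citet{Hot39}, and starting a tour at a random point is the strategy used by Garrec.

\subsection{Organization of the paper}

Section~\ref{sec_models} recalls the two games. Section~\ref{sec_hiding} contains the main theorem with its whole proof, and Section~\ref{sec_patrol} states the result on patrolling. The explicit strategy and the patrolling result are justified in the Appendix.

\subsection{Notations}

Fix a norm $\|\cdot\|$ on $\R^n$. We write $B_r(x)$ for the closed ball of radius $r$ around $x$, $\lambda$ for Lebesgue measure, and $\lambda(B_r)$ for the common volume of these balls. A \emph{search space} is a nonempty compact set $Q\subset\R^n$, and $Q_r=Q+B_r(0)$ is its closed $r$-neighborhood. We write $\Delta(X)$ for the Borel probability measures on $X$, and $\Delta_f(X)$ for the finitely supported ones. A measure on $Q$ is viewed as a measure on $\R^n$ with no mass outside $Q$.

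\section{The models}
\label{sec_models}

Both games have a value by the following standard minimax theorem \citep[Proposition~A.10]{Sor02}. If $X$ is a nonempty compact metric space, $Y$ is a nonempty set, and $g:X\times Y\to[0,1]$ is upper semi-continuous in its first variable, then
\[
\sup_{\mu\in\Delta(X)}\inf_{y\in Y}\int g(x,y)\,d\mu(x)
=\inf_{\nu\in\Delta_f(Y)}\sup_{x\in X}\int g(x,y)\,d\nu(y).
\]

\subsection{Hiding games}

Given a search space $Q$ and $r>0$, the searcher picks $x\in Q$ and, simultaneously, the hider picks $y\in Q$. The searcher, who maximizes, receives $1$ if $\|x-y\|\le r$ and $0$ otherwise. This payoff is the indicator function of a closed set, so the value exists and is
\begin{equation}
\label{eq_value}
V_Q(r)=\sup_{\mu\in\Delta(Q)}\inf_{y\in Q}\mu(B_r(y))
=\inf_{\mu\in\Delta_f(Q)}\sup_{x\in Q}\mu(B_r(x)).
\end{equation}

\subsection{Patrolling games}

Here an attack duration $m$ is also given. The patroller picks a \emph{walk}, that is, a $1$-Lipschitz map $w:\R_+\to Q$, and the attacker picks $(y,t)\in Q\times\R_+$. The patroller receives $1$ if $w([t,t+m])$ meets $B_r(y)$, and $0$ otherwise. By Ascoli's theorem, the walks form a compact metrizable space under locally uniform convergence. The payoff is again the indicator function of a closed set, so the game has a value $V_Q(m,r)$.

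\section{Hiding games}
\label{sec_hiding}

\subsection{The asymptotic value}

By compactness, the unit ball is covered by a finite number $N$ of balls of radius $1/2$. After scaling and translating, every ball of radius $r$ is covered by $N$ balls of radius $r/2$. This is the geometric fact behind the main theorem.

\begin{theorem}
\label{thm_hiding}
Let $\R^n$ carry any norm, and let $Q\subset\R^n$ be compact with $\lambda(Q)>0$. Then for every $r>0$,
\begin{equation}
\label{eq_bounds}
\frac{\lambda(B_r)}{\lambda(Q)+N\lambda(Q_r\setminus Q)}\le V_Q(r)\le\frac{\lambda(B_r)}{\lambda(Q)}.
\end{equation}
In particular, $V_Q(r)\sim\lambda(B_r)/\lambda(Q)$ as $r$ goes to $0$.
\end{theorem}

\begin{proof}
Let $\mu\in\Delta(Q)$. Put $f(z)=\mu(B_r(z))$ for all $z\in\R^n$, and $M=\sup_Q f$. By Fubini's theorem,
\[
\int_{\R^n}f\,d\lambda=\int_Q\lambda(B_r(y))\,d\mu(y)=\lambda(B_r).
\]

Every ball of radius $r/2$ has $\mu$-measure at most $M$. Indeed, either it misses $Q$ and has measure $0$, or it contains a point $x\in Q$ and is included in $B_r(x)$. Hence $f\le NM$ on $\R^n$. Since $f$ vanishes outside $Q_r$, we obtain
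\[
\lambda(Q)\,\inf_Q f\;\le\;\lambda(B_r)\;\le\;\bigl(\lambda(Q)+N\lambda(Q_r\setminus Q)\bigr)\sup_Q f.
\]
This holds for every $\mu$, so \eqref{eq_value} gives \eqref{eq_bounds}.

Finally, as $Q$ is compact, the bounded sets $Q_r\setminus Q$ decrease to the empty set when $r$ decreases to $0$. Thus $\lambda(Q_r\setminus Q)\to0$.
\end{proof}

\subsection{Enlarging the search space}

The proof in \citet{Gar19} returns from the $\varepsilon$-neighborhood of $Q$ to $Q$ itself by asserting that, for $0<r<\varepsilon$, the value on the neighborhood is at most $V_Q(r)$. However, a larger search space gives new strategies to both players, and the searcher may be the one who gains.

\begin{example}
\label{ex_monotone}
In $\R$ with the absolute value, take $Q=[0,1]\cup\{2,3,4,5\}$, $r=7/8$ and $\varepsilon=1$. No point of $Q$ is within distance $r$ of two points of $\{1,2,3,4,5\}$. Hiding uniformly on this set therefore gives $V_Q(r)\le1/5$. On the other hand, $Q_\varepsilon=[-1,6]$ is the union of four intervals of length $2r$, and the searcher can pick one of their midpoints uniformly. Hence
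\[
V_{Q_\varepsilon}(r)\ge\frac14>\frac15\ge V_Q(r).
\]
We also have $\lambda(B_r)/\lambda(Q_r)=7/27>V_Q(r)$. So the factor $N$ in \eqref{eq_bounds} cannot be replaced by $1$, as it could be if the searcher were free to leave $Q$.
\end{example}

\subsection{An explicit strategy for the searcher}

Theorem~\ref{thm_hiding} does not say how the searcher should play. She can start from Lebesgue measure on $Q$, and make up for the volume missing outside $Q$ by nearby atoms. Let $S$ be a maximal subset of $Q$ whose points are at mutual distances greater than $r$. It is finite by compactness. With $\delta_s$ the Dirac mass at $s$, define
\[
\sigma=\lambda|_Q+\sum_{s\in S}\lambda\bigl(B_{2r}(s)\setminus Q\bigr)\,\delta_s.
\]

\begin{proposition}
\label{prop_strategy}
Let $Q$ be a search space with $\lambda(Q)>0$, and let $r>0$. The strategy $\sigma/\sigma(Q)$ guarantees the searcher at least
\[
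\frac{\lambda(B_r)}{\lambda(Q)+5^n\lambda(Q_{2r}\setminus Q)}.
\]
\end{proposition}

The verification is in the Appendix. Since the uniform strategy of the hider holds the payoff to at most $\lambda(B_r)/\lambda(Q)$, this gives a second proof of the asymptotic formula. It applies to the lower and upper values directly, without any minimax theorem.

\section{Patrolling games}
\label{sec_patrol}

We now work in the Euclidean plane, with the class of search spaces considered by \citet{Gar19}.

\begin{definition}
An \emph{elementary search space} is a set which, in some Cartesian coordinates, has the form
\[
E=\{(u,v)\mid 0\le u\le a,\ f_2(u)\le v\le f_1(u)\},
\]
where $a>0$ and $f_1\ge f_2$ are distinct continuous functions of bounded variation on $[0,a]$. A \emph{simple search space} is a path-connected union of finitely many elementary search spaces with pairwise disjoint interiors.
\end{definition}

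During an attack, the patroller can inspect a strip of length $m$ and width $2r$. The next theorem says that she can spread such strips almost evenly over a simple search space.

\begin{theorem}
\label{thm_patrol}
Let $Q$ be a simple search space in the Euclidean plane, and let $m>0$. Then $V_Q(m,r)\sim 2rm/\lambda(Q)$ as $r$ goes to $0$.
\end{theorem}

The proof, given in the Appendix, does not use the connectedness of $Q$.

\section*{Appendix: omitted proofs}

\subsection*{Omitted proof of Section~\ref{sec_hiding}}

\begin{proof}[Proof of Proposition~\ref{prop_strategy}]
Let $y\in Q$. By maximality of $S$, some $s\in S$ lies in $B_r(y)$. Then $B_r(y)\subset B_{2r}(s)$, so
\[
\sigma(B_r(y))\ge\lambda(B_r(y)\cap Q)+\lambda(B_{2r}(s)\setminus Q)\ge\lambda(B_r).
\]
A point $z\in\R^n$ belongs to $B_{2r}(s)$ for at most $5^n$ points $s\in S$, because the corresponding balls $B_{r/2}(s)$ are disjoint and included in $B_{5r/2}(z)$. Hence $\sigma(Q)\le\lambda(Q)+5^n\lambda(Q_{2r}\setminus Q)$.
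\end{proof}

\subsection*{Omitted proof of Section~\ref{sec_patrol}}

\begin{proof}[Proof of Theorem~\ref{thm_patrol}]
\emph{The attacker.} The $r$-neighborhood of a polygonal path of length $\ell$ has area at most $2r\ell+\pi r^2$. This follows by induction on the number of segments: the neighborhood of a new segment of length $\ell'$ has area $2r\ell'+\pi r^2$, and the disc around its starting point has already been counted.

Given a walk $w$ and an integer $k\ge1$, the polygonal path through $w(0)$, $w(m/k)$, \dots, $w(m)$ has length at most $m$. Its $(r+m/k)$-neighborhood contains the $r$-neighborhood of $w([0,m])$. Letting $k\to\infty$ shows that the latter has area at most $2rm+\pi r^2$. An attack at time $0$ on a uniform point of $Q$ therefore gives
\[
V_Q(m,r)\le\frac{2rm+\pi r^2}{\lambda(Q)}\sim\frac{2rm}{\lambda(Q)}.
\]

\emph{A tour of an elementary search space $E$.} Let $\gamma$ be the closed curve formed by the graphs of $f_1$ and $f_2$ and the two vertical sides of $E$. It lies in $E$ and contains $\partial E$. Its length $P$ is finite, since $f_1$ and $f_2$ have bounded variation. Put $k=\lceil a/(2r)\rceil$ and, for $1\le j\le k$,
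\[
u_j=\frac{(j-1/2)\,a}{k},\qquad I_j=\{u_j\}\times[f_2(u_j),f_1(u_j)].
\]
Go up $I_1$, follow the graph of $f_1$ to $I_2$, go down $I_2$, follow the graph of $f_2$ to $I_3$, and so on. After $I_k$, return to the starting point along $\gamma$, and then go once around $\gamma$. This closed tour lies in $E$, and its length $L_E$ satisfies
\[
0\le L_E-\sum_{j=1}^k(f_1-f_2)(u_j)\le3P.
\]
As $r\to0$ we have $a/k\sim2r$, so the convergence of Riemann sums gives $2rL_E\to\lambda(E)>0$.

Every point $(u,v)\in E$ is within distance $r$ of the tour. Indeed, choose $j$ with $|u-u_j|\le r$. The horizontal segment from $(u,v)$ to $(u_j,v)$ either ends on $I_j$, or ends outside $E$ and hence meets $\partial E$.

\emph{The patroller.} Let $L=\sum_E L_E$, the sum being over the elementary pieces of $Q$. The pieces overlap only on their boundaries, which have measure zero, so $2rL\to\lambda(Q)$. Take $r$ small enough that $L_E\ge m$ for every piece. The patroller picks $E$ with probability $L_E/L$, and follows its tour periodically at unit speed, starting from a uniform arclength parameter in $\R/L_E\mathbb{Z}$.

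Consider an attack $(y,t)$. Fix a piece $E$ containing $y$, and a parameter $\theta$ at which the tour of $E$ is within distance $r$ of $y$. If $E$ is picked, the parameters visited during $[t,t+m]$ form a uniformly placed arc of length $m$, which contains $\theta$ with probability $m/L_E$. The attack is thus detected with probability at least $m/L$, and
\[
V_Q(m,r)\ge\frac{m}{L}\sim\frac{2rm}{\lambda(Q)}.\qedhere
\]
\end{proof}

\end{document}
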